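# A Short Proof of Universal Approximation for the Length-Changeable Incremental Extreme Learning Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** The length-changeable incremental extreme learning machine (LCI-ELM) of Wu, Liu and Jiang grows a network by adding groups of random hidden nodes and rescaling the existing network as a whole. Their main theorem states that, with probability 1, the networks converge in $L^2$ to any continuous target on a compact set. We give a short direct proof. One telescoping sum shows that the inner product of the residual with almost every fixed node tends to zero. The same must then hold for its inner product with the target, and this inner product is exactly the squared error. The density statement needed in between is proved by a single Fourier argument for both additive and radial basis function nodes. The proof uses no subsequences, angle estimates or error recursions, and it quotes no approximation theorem for neural networks. It also avoids an unjustified compactness step in the original proof, and it applies to finite training sets.

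**Keywords** single-hidden-layer feed-forward network, incremental extreme learning machine, random hidden node, weak convergence, universal approximation

## 1 Introduction

A single-hidden-layer feed-forward network (SLFN) with $d$ inputs and $L$ hidden nodes computes a function

$$\sum_{j=1}^{L}\beta_jG_{\theta_j}(x),\qquad x\in\mathbb R^d .$$

Here $\beta_j$ is an output weight, and the node $G_\theta$ is determined by an activation function $g$ and a parameter $\theta=(a,b)\in\Theta$. We consider the two usual types.

1) Additive nodes: $G_\theta(x)=g(a\cdot x+b)$, with $\Theta=\mathbb R^d\times\mathbb R$.

2) Radial basis function (RBF) nodes: $G_\theta(x)=g(\|x-a\|_2/b)$, with $\Theta=\mathbb R^d\times(0,\infty)$.

Under mild conditions on $g$, such networks are universal approximators when all parameters are free [1-6]. This remains true when the nodes are drawn at random and only the output weights are fitted; see [7] and, for a recent version, [8]. Incremental methods need a further argument, because they do not refit all the output weights. The incremental extreme learning machine (I-ELM) of Huang *et al.* [9] adds one random node per step and freezes the earlier weights. The length-changeable version (LCI-ELM) of Wu *et al.* [10] adds any number of nodes per step, and fits their weights together with one common factor for the earlier weights.

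Theorem 1 of [10] asserts that LCI-ELM converges with probability 1. Its proof, modelled on [9], rests on five lemmas. It extracts a norm-convergent subsequence of residuals and reaches a contradiction by estimating three angles. The subsequence is obtained from boundedness alone, which is not sufficient in an infinite-dimensional space.

The closest rigorous argument we know is that of Griebel and Oswald [11-12] for stochastic subspace correction in Hilbert space. They do not discuss LCI-ELM, but their one-step estimates apply to it. Combined with a suitable density theorem, these estimates yield the result. That route first establishes a rate on a smoothness class, and then treats general targets through a perturbed recursion.

This paper gives a proof that needs neither compactness nor a rate. The residual $e_n$ of LCI-ELM for a target $f$ satisfies $\|e_n\|^2=\langle e_n,f\rangle$. It therefore suffices to prove that $e_n\to0$ weakly, and this follows from a telescoping sum.

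The ingredients have precedents. The orthogonality behind this identity is a standard tool for greedy algorithms with rescaling or free relaxation; see Petrova [13] and Dereventsov and Temlyakov [14]. Summing expected decreases to obtain almost sure weak convergence is familiar from stochastic fixed-point iterations, as in Combettes and Pesquet [15]. The proof of density by annihilating measures and Fourier transforms goes back to Cybenko [1] and Hornik [2], and we use it in the form for tempered distributions developed by Chen and Chen [5-6]. Our contribution is the short and complete proof obtained by combining these ideas.

Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 treats finite training sets. Section 5 compares the statement and the proof with earlier ones, and Section 6 concludes.

## 2 Description of LCI-ELM

Let $X\subset\mathbb R^d$ be compact. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of the real space $L^2(X)$. Fix a target $f\in L^2(X)$ and arbitrary positive integers $t_1,t_2,\ldots$, where $t_n$ counts the nodes added at step $n$. Put $S_0=0$, $S_n=t_1+\cdots+t_n$ and $g_j=G_{\theta_j}$.

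Starting from $f_0=0$, LCI-ELM sets

$$f_{n+1}=w_0f_n+\sum_{j=1}^{t_{n+1}}w_jg_{S_n+j},\tag{1}$$

where the real weights $w_0,\ldots,w_{t_{n+1}}$ are chosen at each step to minimize $\|f-f_{n+1}\|$. Whichever minimizer is taken, $f_{n+1}$ is the orthogonal projection of $f$ onto

$$\operatorname{span}\{f_n,g_{S_n+1},\ldots,g_{S_{n+1}}\}.$$

The residual is $e_n=f-f_n$.

## 3 Universal Approximation Capability of LCI-ELM

We begin with the hypotheses. Section 5.1 relates them to the wording of [10].

**Definition 1.** *An activation function $g:\mathbb R\to\mathbb R$ is admissible if it is Borel measurable, bounded on bounded intervals, and*

1) *for additive nodes, bounded and not almost everywhere (a.e.) constant;*

2) *for RBF nodes, integrable on $(0,\infty)$ and not a.e. zero there.*

Every piecewise continuous function in the sense of [10] is Borel measurable and bounded on bounded intervals.

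**Definition 2.** *The nodes $\{g_j\}$ form a random function sequence if $\theta_1,\theta_2,\ldots$ are independent and have a common density $p$ that is positive a.e. on $\Theta$.*

Under these hypotheses every node lies in $L^2(X)$. All the quantities below are measurable: inner products involving nodes are Borel functions of the parameters by Fubini's theorem, and (1) can be computed from them by Gram–Schmidt orthogonalization.

We use the following textbook properties of the Fourier transform.

**Lemma 1** [16, Sections 2.3 and 7.1]. *Let $K$ be a tempered distribution on $\mathbb R^m$, and let $\tau$ be a finite signed measure on $\mathbb R^m$ with compact support.*

1) *If $\operatorname{supp}\widehat K\subset\{0\}$, then $K$ is a polynomial.*

2) *The function $\widehat\tau(\xi)=\int e^{-i\xi\cdot y}\,d\tau(y)$ is smooth, and it vanishes identically only if $\tau=0$.*

3) $\widehat{\tau*K}=\widehat\tau\,\widehat K$.

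**Lemma 2.** *Let $g$ be admissible, and let $\sigma$ be a finite signed measure on $\mathbb R^d$ with compact support. If $\int G_\theta\,d\sigma=0$ for a.e. $\theta\in\Theta$, then $\sigma=0$.*

*Proof.* Both types of node have the form $G_\theta(x)=K(c-Ax)$, with $K$ a function on $\mathbb R^m$:

$$\begin{array}{lllll}
\text{additive:}& m=1,& K=g,& A=-a^{\mathrm T},& c=b;\\
\text{RBF:}& m=d,& K=g(\|\cdot\|_2),& A=I/b,& c=a/b.
\end{array}$$

The function $K$ is a tempered distribution, since $\int|K(y)|(1+\|y\|_2)^{-m-1}dy<\infty$ (use polar coordinates in the RBF case). It is not a.e. a polynomial, because a bounded polynomial is constant, and a radial polynomial that is integrable along a ray is zero. Hence $\operatorname{supp}\widehat K$ contains a point $\xi_0\ne0$. In the RBF case it contains the whole sphere of radius $\|\xi_0\|_2$, by radial symmetry.

Let $\tau$ be the image of $\sigma$ under $A$, so that

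$$(\tau*K)(c)=\int G_\theta\,d\sigma,\qquad \widehat\tau(\xi)=\widehat\sigma(A^{\mathrm T}\xi).$$

By Fubini's theorem, $\tau*K=0$ a.e. for almost every $a$ in the additive case, and for almost every $b$ in the RBF case. For these values $\widehat\tau\,\widehat K=0$. Since we may divide by $\widehat\tau$ on the open set where it is nonzero,

$$\widehat\sigma(A^{\mathrm T}\xi)=0\qquad\text{for all }\xi\in\operatorname{supp}\widehat K .$$

In the additive case, $\widehat\sigma$ thus vanishes at $-\xi_0a$ for a.e. $a\in\mathbb R^d$. In the RBF case, it vanishes on the sphere of radius $\|\xi_0\|_2/b$ for a.e. $b>0$. Either way the continuous function $\widehat\sigma$ vanishes on a dense set, so $\sigma=0$. □

We can now prove the main theorem of [10].

**Theorem 1.** *Let $g$ be admissible and let $\{g_j\}$ be a random function sequence of additive or RBF nodes. For every $f\in L^2(X)$, in particular for every continuous $f$, and for all positive integers $t_1,t_2,\ldots$, the networks (1) satisfy $\|f-f_n\|\to0$ with probability 1.*

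*Proof.* Since $f_n$ is an orthogonal projection of $f$, we have $e_n\perp f_n$, that is,

$$\|e_n\|^2=\langle e_n,f\rangle.\tag{2}$$

Put $u_\theta=G_\theta/\|G_\theta\|$, with $u_\theta=0$ if $\|G_\theta\|=0$. Let $v_n=u_{\theta_{S_n+1}}$ be the first new node of step $n+1$, normalized. The function $f_n+\langle e_n,v_n\rangle v_n$ is one of the candidates in (1), so

$$\|e_{n+1}\|^2\le\|e_n\|^2-\langle e_n,v_n\rangle^2.\tag{3}$$

Thus $\|e_n\|\le\|f\|$ and $\sum_n\langle e_n,v_n\rangle^2\le\|f\|^2$. The parameter $\theta_{S_n+1}$ has density $p$ and is independent of $e_n$, which depends only on $\theta_1,\ldots,\theta_{S_n}$. Tonelli's theorem therefore gives

$$\mathbb E\int_\Theta\sum_{n\ge0}\langle e_n,u_\theta\rangle^2\,p(\theta)\,d\theta=\mathbb E\sum_{n\ge0}\langle e_n,v_n\rangle^2\le\|f\|^2.\tag{4}$$

As $p>0$ a.e., it follows that with probability 1 the series on the left converges for a.e. $\theta$. Fix such an outcome, and let

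$$V=\{h\in L^2(X):\langle e_n,h\rangle\to0\}.$$

This subspace contains $G_\theta$ for a.e. $\theta$, and it is closed because $\{e_n\}$ is bounded. If $h\perp V$, then Lemma 2, applied to the measure $h(x)\,dx$ on $X$, gives $h=0$. Hence $V=L^2(X)$. In particular $f\in V$, and (2) gives $\|e_n\|\to0$. □

The group sizes may also be chosen adaptively, by any measurable rule that decides when to close a group from the nodes drawn so far. The event $\{S_n=s\}$, and the value of $e_n$ on it, are then determined by $\theta_1,\ldots,\theta_s$. So $\theta_{S_n+1}$ still has density $p$ and is independent of $e_n$, and the proof is unchanged.

## 4 Approximation in the Training Set

In applications, LCI-ELM is run on samples $(x_i,y_i)$, $1\le i\le N$. Each function is replaced by the vector of its values at $x_1,\ldots,x_N$. The target is $y=(y_1,\ldots,y_N)$, and the projections are taken in $\mathbb R^N$.

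The same argument proves Theorem 2 of [10], which concerns this setting. For RBF nodes, concavity replaces the stronger complete monotonicity condition imposed there, and Micchelli's interpolation theorem [17] is not needed.

**Theorem 2.** *Let $x_1,\ldots,x_N$ be distinct. For additive nodes, let $g$ be infinitely differentiable and not a polynomial. For RBF nodes, let $F(t)=g(\sqrt t)$ be continuous, non-negative, concave and not affine on $[0,\infty)$. Then for every random function sequence and every $y\in\mathbb R^N$, we have $\|y-f_n\|_2\to0$ with probability 1.*

*Proof.* The proof of Theorem 1 applies in $\mathbb R^N$ once we show that $h=0$ whenever $\sum_ih_iG_\theta(x_i)=0$ for a.e. $\theta$.

For RBF nodes, concavity and non-negativity give $K(x)=F(\|x\|_2^2)=O(1+\|x\|_2^2)$, so $K$ is tempered. If $K$ were a polynomial, then $F(r^2)$ would be an even polynomial in $r$ of degree at most 2, and $F$ would be affine. Thus $K$ is continuous, radial, tempered and not a polynomial. The proof of Lemma 2 now applies to $\sigma=\sum_ih_i\delta_{x_i}$ and gives $h=0$.

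For additive nodes we differentiate in the input weight, as in [3]. By continuity, $\sum_ih_ig(a\cdot x_i+b)=0$ for all $(a,b)$. Choose $v\in\mathbb R^d$ such that the numbers $z_i=v\cdot x_i$ are distinct. Setting $a=sv$ and differentiating $k$ times at $s=0$ gives

$$g^{(k)}(b)\sum_ih_iz_i^k=0\qquad(b\in\mathbb R,\ k\ge0).$$

No derivative of $g$ vanishes identically, so $\sum_ih_iz_i^k=0$ for $0\le k<N$. This Vandermonde system forces $h=0$. □

## 5 Comparison with Earlier Work

### 5.1 Comparison of the Statements

Theorem 1 allows discontinuous targets. It requires neither piecewise continuity of $g$ nor the condition $\int_{\mathbb R}g\ne0$ that [10] imposes for RBF nodes. Definitions 1 and 2 also make explicit three conventions without which the statement in [10] would be false. In the examples below, $X=[0,1]$ and $f(x)=x$.

1) *"Non-constant" must mean "not a.e. constant".* If $g$ is a.e. constant, such as the indicator of a point, then almost surely every additive node is constant in $L^2(X)$.

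2) *An RBF activation must not vanish a.e. on $(0,\infty)$.* If it does, as the indicator of $[-2,-1]$ does, then every RBF node is zero in $L^2(X)$.

3) *The parameters share one density.* This is used in the proof of Lemma 5 of [10], and independence with positive densities is not enough. Take additive nodes with $g$ the indicator of $[0,\infty)$. Give $\theta_j$ a positive density with mass at least $1-4^{-j}$ on $\{b>|a|\}$. With probability at least $2/3$, every node then equals 1 on $X$.

Thus Theorem 1 covers every activation function allowed in [10], apart from the degenerate ones in 1) and 2), for which the conclusion fails.

### 5.2 Comparison of the Proofs

Table 1 lists what each argument needs. The middle column describes the method of [11-12] as it would be applied to LCI-ELM.

**Table 1.** Ingredients of the Three Arguments

| Task | Wu *et al.* [10] | Griebel and Oswald [11-12] | This paper |
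|---|---|---|---|
| Density of the nodes | Two quoted theorems [3-4] | To be supplied separately | Lemma 2 |
| Use of randomness | $L^2$-continuity of $\theta\mapsto G_\theta$, and a lemma on hitting a given cone | One-step estimate with a prescribed relaxation factor, on a class defined by Bochner integrals or a covariance operator | The sum (4) |
| Convergence in norm | Convergent subsequence, three angle estimates, contradiction | Approximation of $f$ from that class, and solution of a perturbed recursion | The identity (2) |

Besides being shorter, the present proof avoids two gaps in [10]. The first is the inference from $r\le\|e_n\|\le\|e_0\|$ to a norm-convergent subsequence, which an orthonormal sequence shows to be invalid. Here boundedness serves only to make $V$ closed.

The second concerns RBF nodes. The theorem quoted from [4] requires $g(\|\cdot\|_2)$ to be integrable over $\mathbb R^d$, whereas Theorem 1 of [10] assumes integrability only over $\mathbb R$. For $d\ge2$, the function $g(t)=1/(1+t^2)$ meets the latter condition but not the former. Lemma 2 covers such functions.

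The longer argument of [11-12] provides something ours does not, namely an $O(1/n)$ bound on the expected squared error for targets in its smoothness class. The theorem of [10] makes no claim about rates.

## 6 Conclusions

The universal approximation capability of LCI-ELM follows from two properties of its least-squares step. First, the step does at least as well as a line search along one fresh random node, so the residuals converge weakly to zero. Second, the residual is orthogonal to the network output, so weak convergence implies convergence in norm.

The proof uses nothing else about the update. It therefore applies to any measurable rule that depends only on the nodes drawn so far and satisfies (2) and (3). Examples are rules that, in addition to rescaling the network, refit some or all of the earlier weights. For I-ELM, which does not rescale, (2) can fail, and this argument alone gives only weak convergence in $L^2(X)$.

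## References

[1] Cybenko G. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 1989, 2(4): 303-314.

[2] Hornik K. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991, 4(2): 251-257.

[3] Leshno M, Lin V Y, Pinkus A, Schocken S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993, 6(6): 861-867.

[4] Park J, Sandberg I W. Universal approximation using radial-basis-function networks. *Neural Computation*, 1991, 3(2): 246-257.

[5] Chen T, Chen H. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Transactions on Neural Networks*, 1995, 6(4): 911-917.

[6] Chen T, Chen H. Approximation capability to functions of several variables, nonlinear functionals, and operators by radial basis function neural networks. *IEEE Transactions on Neural Networks*, 1995, 6(4): 904-910.

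[7] Igelnik B, Pao Y H. Stochastic choice of basis functions in adaptive function approximation and the functional-link net. *IEEE Transactions on Neural Networks*, 1995, 6(6): 1320-1329.

[8] Darges J E. On high probability of universal approximation in random basis expansions with non-continuous weight sampling. arXiv:2607.16551, 2026.

[9] Huang G B, Chen L, Siew C K. Universal approximation using incremental constructive feedforward networks with random hidden nodes. *IEEE Transactions on Neural Networks*, 2006, 17(4): 879-892.

[10] Wu Y X, Liu D, Jiang H. Length-changeable incremental extreme learning machine. *Journal of Computer Science and Technology*, 2017, 32(3): 630-643.

[11] Griebel M, Oswald P. Stochastic subspace correction in Hilbert space. arXiv:1712.02111, 2017.

[12] Griebel M, Oswald P. Schwarz iterative methods: Infinite space splittings. arXiv:1501.00938, 2015.

[13] Petrova G. Rescaled pure greedy algorithm for Hilbert and Banach spaces. arXiv:1505.03604, 2015.

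[14] Dereventsov A, Temlyakov V. A unified way of analyzing some greedy algorithms. arXiv:1801.06198, 2018.

[15] Combettes P L, Pesquet J C. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. arXiv:1404.7536, 2014.

[16] Hörmander L. The Analysis of Linear Partial Differential Operators I (2nd edition). Springer, 1990.

[17] Micchelli C A. Interpolation of scattered data: Distance matrices and conditionally positive definite functions. *Constructive Approximation*, 1986, 2: 11-22.
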